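# Dimension-Free Concentration and Sharp Stability for Randomized Index Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized index test for linear pencils plots the smallest eigenvalue modulus of $M+\tau G_n$ against $\tau$, where $G_n$ is a complex Ginibre matrix. For every $p<2$, this modulus is shown to lie within a factor $y$ of an explicit deterministic radius with probability at least $1-C_py^{-p}$. The constant does not depend on $M$, $n$ or $\tau$, and no exponent $p>2$ is possible. An error $\Delta$ in $M$ moves the logarithm of the modulus by $O(\sqrt n\,\|\Delta\|/\tau)$ in mean. For contractions and $\tau<1$, the constant of order $n^{3/2}$ in the error bound of Blazhko and Wojtylak is reduced to the optimal order $n^{1/2}$.

## 1. Introduction

Blazhko and Wojtylak [3] recently proposed to read the index of a regular pencil $\lambda E-A$ from the response of its eigenvalues to a perturbation. Their randomized method starts from the matrix $M$ obtained by normalizing $(E-hA)^{-1}(E+hA)+I$. The Jordan blocks of $M$ at zero correspond to the Kronecker blocks of the pencil at infinity. Writing

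$$R(Y):=\min\{|\lambda|:\lambda\text{ is an eigenvalue of }Y\},$$

one plots $R(M+\tau G_n)$, averaged over ten samples, against $\tau$ on logarithmic axes. Here $G_n$ has independent centered circular complex Gaussian entries of variance $1/n$. If all the blocks have size $k$, Lidskii's theory [11] gives the slope $1/k$ as $\tau\to0$.

Using the condition number estimate of [1], it is proved in [3, Theorem 1.2] that

$$\big|\mathbb E R(M+\Delta+\tau G_n)-\mathbb E R(M+\tau G_n)\big|\le\frac{\alpha(n)\|\Delta\|}{\tau},\qquad \|M\|,\|M+\Delta\|\le1,\quad 0<\tau<1,\tag{1.1}$$

with $\alpha(n)=O(n^{3/2})$. This bound concerns expectations. The plot, however, consists of a few samples, taken at finite $\tau$, for a matrix that is defective or nearly so. This raises our first question.

(Q1) *Does the number of samples needed for the plot grow with the dimension, or with the non-normality of $M$?*

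Gaussian concentration does not apply directly, since $R$ is not Lipschitz. We show that the answer is no if accuracy up to a constant factor is required, which is what matters for a slope over a long range of $\tau$. The proof also answers a second question.

(Q2) *Which deterministic quantity does the plot display at a given $\tau$?*

Finally, for index two and fixed $n$, the error in (1.1) is smaller than the signal $\tau^{1/2}$ only when $\tau\gg\|\Delta\|^{2/3}$. Hence we ask:

(Q3) *How small may $\tau$ be relative to $\|\Delta\|$, and what is the true order of $\alpha(n)$?*

For $M=0$ the eigenvalue moduli are known exactly [10]. For general $M$, Gaussian regularization of the empirical spectral measure was studied in [8, 12]. A deterministic equivalent for the log-determinant under small noise appears in [14]. These results concern macroscopic averages and do not locate a single eigenvalue. Bounds and exact formulas for the mean eigenvalue density are given in [5, 6]. The mean density can show that a disc is probably empty, but by itself cannot show that it is probably occupied. We know of no earlier two-sided estimate of $R(M+\tau G_n)$ that is uniform in $M$, $n$ and $\tau$.

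Below, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $M-z$ means $M-zI$. The letters $C,c$ denote positive absolute constants, with any dependence shown by a subscript. The symbol $\asymp$ means equality up to absolute factors. We put $X:=\sqrt n\,G_n$, so that $\tau G_n=\sqrt t\,X$ for $t=\tau^2/n$.

### 1.1. Concentration results

For $A\in\mathbb C^{n,n}$ and $t>0$ define

$$V_t(A):=\max_{u\ge0}\Big\{\log\det(AA^*+uI)-\frac ut\Big\}.\tag{1.2}$$

This is a scalar concave maximization involving only the singular values of $A$. The expression is known in free probability, where it gives the Fuglede–Kadison determinant of a circular perturbation; see [15]. With $t=\tau^2/n$, set

$$r_*(M,\tau):=\min\Big\{r>0:\ \frac1{2\pi}\int_0^{2\pi}V_t(M-re^{i\varphi})\,d\varphi-V_t(M)=2\Big\}.\tag{1.3}$$

The minimum exists, as the left side of the equation is continuous in $r$, vanishes at $r=0$, and tends to infinity.

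**Theorem 1.1.** *For every $p\in(0,2)$ there is a constant $C_p$ with the following property. For all $n\ge1$, $M\in\mathbb C^{n,n}$ and $\tau>0$, the quantities $R=R(M+\tau G_n)$ and $r_*=r_*(M,\tau)$ satisfy*

$$\mathbb P(R\le r_*/y)+\mathbb P(R\ge y\,r_*)\le C_p\,y^{-p},\qquad y\ge1.\tag{1.4}$$

*In particular, $\mathbb E R\asymp r_*$ and $\mathbb E|\log(R/r_*)|\le C$.*

The theorem is complemented as follows.

- Neither tail admits a uniform bound with $p>2$, and $\mathbb E R^2/(\mathbb E R)^2$ is unbounded already for $n=3$ (Subsection 5.3).
- The same estimate holds for pencils without the Cayley transform (Remark 3.4).
- The radius $r_*$ is evaluated for a model of index two in Subsection 5.2.

### 1.2. Stability results

**Theorem 1.2.** *Let $M,\Delta\in\mathbb C^{n,n}$ and $\tau>0$. Put $R=R(M+\tau G_n)$ and $R^\Delta=R(M+\Delta+\tau G_n)$, with the same $G_n$.*

(i) *One has $\mathbb E|\log R^\Delta-\log R|\le C\sqrt n\,\|\Delta\|/\tau$.*

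(ii) *If $\|M\|,\|M+\Delta\|\le1$ and $\tau<1$, then $\mathbb E|R^\Delta-R|\le4\sqrt n\,\|\Delta\|/\tau$.*

(iii) *The least admissible constant in (1.1) satisfies $c\sqrt n\le\alpha(n)\le4\sqrt n$. The order $\sqrt n$ in* (i) *is also optimal.*

Thus the logarithmic plot is stable as soon as $\tau\gg\sqrt n\,\|\Delta\|$, whatever the index.

### 1.3. Organization of the paper

Section 2 gives a variational formula for the expected log-determinant, on which both theorems rest. Theorem 1.1 is proved in Section 3 by a martingale argument, and Theorem 1.2 in Section 4. Section 5 contains consequences for index detection and examples.

## 2. The expected log-determinant

In Sections 2–4, $A$ is an arbitrary square matrix and $s_1\le\dots\le s_n$ are the eigenvalues of $H=AA^*$. Let $u_0$ be the maximizer in (1.2), and put

$$a_i:=\frac1{s_i+u_0},\qquad d_t(A):=s_1+u_0 .$$

The optimality condition reads

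$$\sum_ia_i\le\frac1t,\quad\text{with equality if }u_0>0.\tag{2.1}$$

Both $V_t(A)$ and $d_t(A)$ are continuous in $(t,A)$, and $d_t(A)\ge t$. Define

$$U_t(A):=\mathbb E\log|\det(A+\sqrt t\,X)|^2,\qquad t\ge0 .$$

For $t>0$ this function is smooth, solves the heat equation, and is subharmonic on every complex line. Gradients are taken with respect to $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(AB^*)$.

We use one known result [9]. If the $s_i$ are distinct and positive and $Y=A+\sqrt t\,X$, then the unordered eigenvalues $x_1,\dots,x_n$ of $YY^*$ have the density

$$\frac1{n!}\prod_{i<j}\frac{x_j-x_i}{s_j-s_i}\,\det\big[w_t(s_i,x_j)\big],\qquad w_t(s,x)=\frac1t\,e^{-(s+x)/t}I_0\Big(\frac{2\sqrt{sx}}t\Big).\tag{2.2}$$

Here $I_0$ is the modified Bessel function, and $w_t(s,\cdot)$ is the density of $|\sqrt s+\sqrt t\,X_{11}|^2$.

**Proposition 2.1.** *Let $g$ be a standard complex Gaussian vector in $\mathbb C^n$. For invertible $A$ and $t>0$,*

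$$U_t(A)=\mathbb E\max_{u\ge0}\Big\{g^*\log(H+uI)\,g-\frac ut\Big\}.\tag{2.3}$$

*Proof.* By continuity we may assume that the $s_i$ are distinct. Let $\ell_1,\dots,\ell_n$ be the Lagrange basis polynomials for these nodes. Put $\mathcal B=x\frac{d^2}{dx^2}+\frac d{dx}$ and $Q_i=e^{-t\mathcal B}\ell_i$. For every polynomial $Q$ we have $\int Q(x)w_t(s,x)\,dx=(e^{t\mathcal B}Q)(s)$, so

$$\int_0^\infty Q_i(x)w_t(s_j,x)\,dx=\delta_{ij}.$$

Since $e^{-t\mathcal B}$ is unipotent on polynomials of degree less than $n$, the product in (2.2) equals $\det[Q_i(x_j)]$. Expanding both determinants and integrating out all variables but one, we find that the mean density of the points $x_j$ is

$$k_t(x)=\sum_iQ_i(x)w_t(s_i,x).$$

As $\mathcal Bx^m=m^2x^{m-1}$, we have $(e^{-t\mathcal B}x^m)(0)=(-t)^mm!$. Thus $Q_i(0)=t^{-1}\int_0^\infty e^{-u/t}\ell_i(-u)\,du$, and

$$k_t(0)=\frac1{t^2}\int_0^\infty\sum_ie^{-(s_i+u)/t}\prod_{j\ne i}\frac{s_j+u}{s_j-s_i}\,du=\frac1{t^2}\int_0^\infty\mathbb P\Big(T_u>\frac1t\Big)\,du .$$

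Here $T_u:=g^*(H+uI)^{-1}g$ is a sum of independent exponential variables with rates $s_i+u$, and we used the standard formula for its tail.

For $\eta>0$, direct differentiation gives

$$\sum_{i,j}\partial_{Y_{ij}}\partial_{\overline Y_{ij}}\log\det(YY^*+\eta I)=\eta\big(\operatorname{tr}(YY^*+\eta I)^{-1}\big)^2 .$$

Consequently,

$$\partial_t\,\mathbb E\log\det(YY^*+\eta I)=\mathbb E\sum_{i,j}\frac{\eta}{(x_i+\eta)(x_j+\eta)} .$$

The density (2.2) is continuous and decays exponentially. Hence, as $\eta\to0$, the terms with $i\neq j$ are $O(\eta\log^2\eta)$ and the diagonal sum tends to $k_t(0)$, locally uniformly in $t>0$. Therefore $\partial_tU_t(A)=k_t(0)$. Since $U_t(A)\to\log\det H$ as $t\to0$, integration yields

$$U_t(A)=\log\det H+\int_0^\infty\mathbb E\Big(T_u-\frac1t\Big)_+du .\tag{2.4}$$

The expression maximized in (2.3) has the decreasing derivative $T_u-1/t$. Its maximum is therefore $g^*(\log H)g+\int_0^\infty(T_u-1/t)_+\,du$, whose expectation is (2.4). ∎

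In particular, $U_t(A)$ is nondecreasing in $t\geq0$ for every $A$.

**Proposition 2.2.** *For all $A,B\in\mathbb C^{n,n}$ and $t>0$:*

(i) $V_t(A)\le U_t(A)\le V_t(A)+1$;

(ii) $\|\nabla U_t(A)\|_F\le2/\sqrt t$;

(iii) $\displaystyle U_t(A+B)-U_t(A)-\langle\nabla U_t(A),B\rangle\le\min\Big\{\frac{\|B\|^2}t,\ \frac{4\|B\|_F^2}{d_t(A)}\Big\}$.

*Proof.* By continuity, assume that the $s_i$ are distinct and positive and that $A+B$ is invertible.

(i) We have $V_t(A)=\log\det H+\int_0^{u_0}(\mathbb ET_u-1/t)\,du$. Subtracting this from (2.4) gives

$$U_t(A)-V_t(A)=\int_0^{u_0}\mathbb E(T_u-1/t)_-\,du+\int_{u_0}^\infty\mathbb E(T_u-1/t)_+\,du\ \ge0 .$$

Put $Z=T_{u_0}-1/t$ and $v=u-u_0$. Adding $v$ to all the rates is an exponential change of measure, so

$$\mathbb E(T_u-1/t)_\pm=\frac{\mathbb E\,Z_\pm e^{-vZ}}{\mathbb E\,e^{-vZ}} .$$

By (2.1), $v\,\mathbb EZ\le0$ for all $u\ge0$. The denominator is thus at least one, by Jensen's inequality. Hence

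$$U_t(A)-V_t(A)\le\mathbb E\int_{-\infty}^0Z_-e^{-vZ}dv+\mathbb E\int_0^\infty Z_+e^{-vZ}dv=\mathbb P(Z<0)+\mathbb P(Z>0)\le1 .$$

(ii) Denote the right side of (2.3) by $F(H)$ and the random maximizer by $u_*$. Work in an eigenbasis of $H$ and put $\chi_i=|g_i|^2$. By the envelope theorem, the gradient of $F$ at $H$ is

$$P=\operatorname{diag}(P_1,\dots,P_n),\qquad P_i=\mathbb E\frac{\chi_i}{s_i+u_*}.$$

Optimality of $u_*$ gives

$$\sum_i\frac{\chi_i}{s_i+u_*}\le\frac1t,\tag{2.5}$$

so $\operatorname{tr}P\le1/t$. Also $s_iP_i\le1$. As $\nabla U_t(A)=2PA$, we obtain $\|\nabla U_t(A)\|_F^2=4\sum_is_iP_i^2\le4/t$.

(iii) The logarithm is operator concave. Hence the expression maximized in (2.3) is jointly concave in $(H,u)$, and $F$ is concave. Since $(A+B)(A+B)^*=H+AB^*+BA^*+BB^*$, the left side of (iii) is at most $\operatorname{tr}(PBB^*)$. The first bound follows from $\operatorname{tr}P\le1/t$.

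For the second, we show that $P_j\le4/d$ for each $j$, where $d=d_t(A)$. Put

$$b_i=\frac1{s_i+u_0-d/2}\le2a_i,\qquad \xi=\sum_{i\ne j}(1-\chi_i)b_i,\qquad\beta=\sum_{i\ne j}(b_i-a_i).$$

If $u_*\ge u_0-d/2$, then $\chi_j/(s_j+u_*)\le2\chi_j/d$. Otherwise $u_0>0$, and (2.1) and (2.5) give

$$\frac{\chi_j}{s_j+u_*}\le\sum_ia_i-\sum_{i\ne j}\chi_ib_i\le\frac1d+(\xi-\beta)_+ .$$

Now $b_i-a_i=\frac d2a_ib_i\ge\frac d4b_i^2$, so $\beta\ge\frac d4\mathbb E\xi^2$. From $(\xi-\beta)_+\le\xi^2/(4\beta)$ we get $\mathbb E(\xi-\beta)_+\le1/d$; for $n=1$ this is trivial. Adding the three contributions gives $P_j\le4/d$. ∎

## 3. Theorem 1.1: auxiliary results, proof, and an extension

For $r>0$ let $\omega_r$ be the uniform probability measure on $|z|=r$, and let $\nu=\omega_r-\delta_0$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $M+\tau G_n$, Jensen's formula gives

$$\mathcal N(r):=\sum_i\log_+\frac{r^2}{|\lambda_i|^2}=\int\log|\det(M+\tau G_n-z)|^2\,d\nu(z).\tag{3.1}$$

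This variable vanishes exactly when $R\ge r$. We put $\mu(r)=\mathbb E\mathcal N(r)$.

For Gaussian analytic functions, the Offord-type estimate of Sodin [13] controls such an integral by treating each $z$ separately. Here this would lose uniformity, because the integrand can have variance of order $\log n$. We instead add the noise gradually. For each $z$, the fluctuations after a suitable stopping time are bounded independently of $n$. The earlier fluctuations may be large, but the inequality $\mathcal N(r)\ge0$ forces them to cancel in (3.1).

**Lemma 3.1.** *Let $K\ge2$ and $d_t(A)\le Kt$. Then:*

(i) $U_{t+t/(2K)}(A)\le U_t(A)+2$;

(ii) $U_{t+s}(A)\ge U_t(A)+\log\frac s{Kt}-2$ *for all $s>0$;*

(iii) $\mathbb P\big(\log|\det(A+\sqrt t\,X)|^2\le U_t(A)-x\big)\le eKe^{-x}$ *for all $x>0$.*

*Proof.* By scaling, let $t=1$. Write $d=d_1(A)\le K$.

(i) For $u\ge0$ put $v=u-u_0$ and $y=(s_1+u)/d$. By (2.1),

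$$\log\det(H+uI)-u-V_1(A)\le\sum_i\big(\log(1+va_i)-va_i\big)\le\log y-y+1 .$$

Replacing $t=1$ by $1+1/(2K)$ increases the expression in (1.2) by at most $u/(2K)\le y/2$. Thus $V$ increases by at most $\max_y(\log y-y/2+1)=\log2$. Now apply Proposition 2.2(i).

(ii) Choosing $u=u_0+s$ gives $V_{1+s}(A)\ge V_1(A)+\log(1+s/d)-1$. Again apply Proposition 2.2(i).

(iii) By unitary invariance, take $A=\operatorname{diag}(\sqrt{s_i})$. Let $A'$ and $Y'$ be $A$ and $Y=A+X$ with the first column removed. Given $Y'$, the determinant of $Y$ is a shifted complex Gaussian of variance $\det(Y'^*Y')$. Therefore

$$\mathbb P(|\det Y|^2\le\varepsilon)\le\varepsilon\,\mathbb E\det(Y'^*Y')^{-1}.$$

The substitution $w=v/\sqrt{1+\|v\|^2}$ on $\mathbb C^{n-1}$ has Jacobian $(1+\|v\|^2)^{-n}$, so

$$\begin{aligned}\mathbb E\det(Y'^*Y')^{-1}&=\int\mathbb E\,e^{-\|Y'v\|^2}\frac{dv}{\pi^{n-1}}=\int\frac{e^{-\|A'v\|^2/(1+\|v\|^2)}}{(1+\|v\|^2)^n}\frac{dv}{\pi^{n-1}}=\int_{\|w\|<1}e^{-\|A'w\|^2}\frac{dw}{\pi^{n-1}}\\&\le\int_{\mathbb C^{n-1}}e^{-\|A'w\|^2+u_0(1-\|w\|^2)}\frac{dw}{\pi^{n-1}}=e^{u_0}\prod_{i\ge2}a_i=d\,e^{-V_1(A)} .\end{aligned}$$

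Take $\varepsilon=e^{U_1(A)-x}\le e^{V_1(A)+1-x}$. ∎

By scaling, assume for the rest of this section that $\tau G_n=X$. Let $W$ be a complex matrix Brownian motion with $W_1=X$, and put $A_t=M+W_{1-t}$. The parameter $t$ is now the variance still to be added. *It runs from $1$ down to $0$*, and martingales and stopping times refer to this direction.

For fixed $z$, the process

$$L_t:=U_t(A_t-z)$$

is the conditional expectation of $\log|\det(A_0-z)|^2$ given the past. It is a continuous square-integrable martingale, whose quadratic variation grows at the rate $\frac12\|\nabla U_t(A_t-z)\|_F^2$.

For $K\ge2$ define the stopping time

$$\sigma:=\sup\{t\in(0,1]:d_t(A_t-z)\le Kt\},\qquad\sup\emptyset:=0 .$$

Put $S:=\sigma/(2K)$ and

$$\Lambda_t:=L_{\min(t,\sigma)}-L_\sigma,\qquad D:=\sup_{0\le t\le\sigma}\big(U_{t+S}(A_t-z)-L_t\big),\qquad\Theta:=\int_\sigma^1\frac{dt}{d_t(A_t-z)} .$$

Thus $\Lambda$ is the part of $L$ accumulated after the stopping time. We show the dependence on $z$ when needed.

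**Lemma 3.2.** *For all $z\in\mathbb C$, $K\ge2$, $a>0$ and $0<\theta<1$:*

(i) $\mathbb E\,e^{a\Lambda_0}\le e^{2a}(3K)^{a^2}$ *and* $\mathbb E\,e^{-\theta\Lambda_0}\le eK/(1-\theta)$;

(ii) $\mathbb E\,e^{D/5}\le CK$;

(iii) $\mathbb E\,e^{K\Theta/10}\le CK^2$.

*Proof.* If $\sigma=0$, then $\Lambda$ and $D$ vanish. For (i) and (ii), condition on the past up to $\sigma>0$. By the strong Markov property,

$$Z_t:=U_{t+S}(A_t-z)-U_{\sigma+S}(A_\sigma-z),\qquad t\le\sigma,$$

is a martingale. By Proposition 2.2(ii), its quadratic variation is at most $\int_0^\sigma2\,dt/(t+S)\le2\log(3K)$. Hence $\mathbb E\,e^{aZ_0}\le(3K)^{a^2}$. Lemma 3.1 applies to $A_\sigma-z$ at time $\sigma$, and its part (i) gives

$$0\le U_{t+S}(A_t-z)-L_t\le Z_t-\Lambda_t+2,\qquad t\le\sigma.\tag{3.2}$$

So $\Lambda_0\le Z_0+2$, which proves the first bound in (i). The second follows by integrating Lemma 3.1(iii).

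Doob's maximal inequality now gives

$$\mathbb P(\sup_t Z_t>y)\le3Ke^{-y},\qquad \mathbb P(\sup_t(-\Lambda_t)>y)\le2eKe^{-y/2}.$$

By (3.2), $\mathbb P(D>x)\le CKe^{-x/4}$, and (ii) follows.

For (iii), put

$$O_K:=\int_0^1\mathbf 1\{d_t(A_t-z)\le Kt\}\,\frac{dt}t .$$

Whenever the indicator equals one, we have $t\le\sigma$, and Lemma 3.1(ii) with $s=S$ gives $D\ge\log\frac{\sigma}{2K^2t}-2$. Thus $O_K\le D+2+\log(2K^2)$. By (ii), $\mathbb E\,e^{O_K/5}\le CK^2$, and this holds for every $K\ge2$.

For $t>\sigma$, the ratio $d_t(A_t-z)/t$ lies in one of the intervals $(2^{j-1}K,2^jK]$, $j\ge1$. Therefore $K\Theta\le2\sum_{j\ge1}2^{-j}O_{2^jK}$. Hölder's inequality with the weights $2^{-j}$ yields

$$\mathbb E\,e^{K\Theta/10}\le\prod_{j\ge1}\big(C4^jK^2\big)^{2^{-j}}=16\,CK^2 .\qquad∎$$

The next proposition is the main step. Its use of positivity is modeled on Glaeser's inequality [7], which bounds the gradient of a nonnegative function by its value and its second derivatives.

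**Proposition 3.3.** *For every $\theta\in(0,1)$ there is $C_\theta$, independent of $n$, $M$, $\tau$ and $r$, such that*

$$\mathbb P\big(|\mathcal N(r)-\mu(r)|\ge x\big)\le C_\theta\,(2+\mu(r))^{C_\theta}e^{-\theta x},\qquad x>0 .$$

*Proof.* Write $\mu=\mu(r)$ and choose $K=(2+\mu+x)^2$. The process $N_t=\int L_t(z)\,d\nu(z)$ is a continuous nonnegative martingale with $N_1=\mu$ and $N_0=\mathcal N(r)$. Decompose it as

$$N_t-\mu=\Xi_t+\int\Lambda_t(z)\,d\nu(z).\tag{3.3}$$

The stochastic Fubini theorem applies, since $\mathbb EL_0(z)^2$ is bounded on $|z|\le r$. It shows that $\Xi$ is the stochastic integral of

$$\Gamma_t=\int\mathbf 1\{t>\sigma(z)\}\,\nabla U_t(A_t-z)\,d\nu(z).$$

*Step 1: a pathwise bound on $\Gamma_t$.* Put

$$\bar D=\int D\,d|\nu|,\qquad p_t=\int\frac{\mathbf 1\{t>\sigma(z)\}}{d_t(A_t-z)}\,d|\nu|(z),\qquad q_t=\int\frac{\mathbf 1\{t\le\sigma(z)\}}{\sqrt{t+S(z)}}\,d|\nu|(z).$$

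Fix $t>0$ with $\Gamma_t\neq0$, and let $B=\Gamma_t/\|\Gamma_t\|_F$. For $\zeta\in\mathbb C$ define

$$f_z(\zeta)=U_t(A_t-z+\zeta B)-U_t(A_t-z)-\mathbf 1\{t>\sigma(z)\}\,\langle\nabla U_t(A_t-z),\zeta B\rangle .$$

This function is subharmonic and vanishes at zero. Hence the mean of $|f_z|$ over a circle $|\zeta|=h$ is at most twice the mean of its positive part.

If $t>\sigma(z)$, Proposition 2.2(iii) gives $f_z\le4h^2/d_t(A_t-z)$ on that circle. If $t\le\sigma(z)$, the inequality $U_t\le U_{t+S(z)}$ and Proposition 2.2(ii) give $f_z\le D(z)+2h/\sqrt{t+S(z)}$.

Subharmonicity in $z$ shows that, for every $\zeta$,

$$0\le\int U_t(A_t+\zeta B-z)\,d\nu(z)=N_t+\|\Gamma_t\|_F\operatorname{Re}\zeta+\int f_z(\zeta)\,d\nu(z).$$

Thus $\|\Gamma_t\|_F(\operatorname{Re}\zeta)_-\le N_t+\int|f_z(\zeta)|\,d|\nu|(z)$. Averaging over $|\zeta|=h$, we get

$$\frac h\pi\|\Gamma_t\|_F\le N_t+2\bar D+8h^2p_t+4hq_t .$$

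Dividing by $h$ and optimizing over $h>0$ gives

$$\|\Gamma_t\|_F^2\le C\big((N_t+\bar D)\,p_t+q_t^2\big).\tag{3.4}$$

*Step 2: the quadratic variation of $\Xi$.* Let $T$ be the first time at which $|N_t-\mu|=x$, with $T=0$ if there is none. We have $\int_0^1p_t\,dt=\bar\Theta:=\int\Theta\,d|\nu|$. Since $|\nu|$ has mass two, the Cauchy–Schwarz inequality gives $\int_0^1q_t^2\,dt\le4\log(3K)$. By (3.4), the quadratic variation of $\Xi$ up to $T$ satisfies

$$[\Xi]_T\le C(\mu+x+\bar D)\,\bar\Theta+C\log K .$$

Lemma 3.2 and Jensen's inequality give $\mathbb E\,e^{\bar D/10}\le CK$ and $\mathbb E\,e^{K\bar\Theta/20}\le CK^2$. So, outside an event of probability at most $CK^2e^{-x}$, we have $\bar D\le10x$ and $\bar\Theta\le20x/K$. By the choice of $K$, we then have $[\Xi]_T\le C\log K$.

Fix $\varepsilon\in(0,1/4)$. The exponential supermartingales of $\Xi$ with parameters $\pm1/\varepsilon$ now yield

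$$\mathbb P(|\Xi_T|\ge\varepsilon x)\le\big(CK^2+2K^{C/\varepsilon^2}\big)e^{-x}.\tag{3.5}$$

*Step 3: the remaining term.* At time $T$ the integral in (3.3) equals $\Lambda'-\Lambda''$, where $\Lambda'=\int\Lambda_T\,d\omega_r$ and $\Lambda''=\Lambda_T(0)$. By optional stopping and Jensen's inequality, both variables satisfy the bounds of Lemma 3.2(i). We use these bounds with the exponents $1/\varepsilon$ and $-(1-\varepsilon)$. Outside an event of probability at most $C_\varepsilon K^{C_\varepsilon}e^{-(1-3\varepsilon)x}$, they give

$$-(1-2\varepsilon)x<\Lambda',\Lambda''<\varepsilon x,\qquad\text{and hence}\qquad|\Lambda'-\Lambda''|<(1-\varepsilon)x .$$

If $|\mathcal N(r)-\mu|\ge x$, then $|N_T-\mu|=x$. By (3.3) and (3.5), this has probability at most $C_\varepsilon K^{C_\varepsilon}e^{-(1-3\varepsilon)x}$. Finally, $K\le(2+\mu)^2(1+x)^2$, and the power of $1+x$ is absorbed by choosing $1-3\varepsilon>\theta$. ∎

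*Proof of Theorem 1.1.* By (1.3), (3.1) and Proposition 2.2(i),

$$1\le\mu(r_*)\le3 .$$

If $R\le r_*/y$, then $\mathcal N(r_*)\ge2\log y$. Proposition 3.3 with $\theta=p/2$ bounds the probability of this event by $C_py^{-p}$.

For the upper tail, take $x=\mu(r)$ in Proposition 3.3 and absorb the polynomial factor. For every $\theta\in(0,1)$ we get

$$\mathbb P(R\ge r)=\mathbb P(\mathcal N(r)=0)\le C_\theta\,e^{-\theta\mu(r)}.\tag{3.6}$$

It remains to bound $\mu(yr_*)$ from below, which we do in two passes.

Proposition 3.3 gives $\mathbb E\mathcal N(r_*)^2\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb P(R<r_*)=\mathbb P(\mathcal N(r_*)>0)\ge\frac{\mu(r_*)^2}{\mathbb E\mathcal N(r_*)^2}\ge c .$$

Hence $\mu(yr_*)\ge2c\log y$, and (3.6) with $\theta=1/2$ gives $\mathbb P(R\ge yr_*)\le Cy^{-c}$. In particular, $\mathbb E\log_+(R/r_*)\le C$.

Since $\mathcal N(yr_*)\ge2\log y-2\log_+(R/r_*)$, the lower bound improves to $\mu(yr_*)\ge2\log y-C$. Now (3.6) with $\theta=p/2$ completes the proof of (1.4). The last two assertions follow from (1.4) with $p=3/2$. ∎

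**Remark 3.4.** Fix a matrix $M_1\ne0$, replace $zI$ by $zM_1$ in (1.3) and in this section, and let $R$ be the least modulus of a root of $\det(M+\tau G_n-zM_1)$. This polynomial is almost surely nonconstant, so $\mu(r)\to\infty$ and $r_*$ is well defined. The proof of (1.4) is then unchanged. For a pencil $\lambda E-A$ with $A\neq0$, the choice $M=E$, $M_1=A$ describes $1/R$, the largest eigenvalue modulus of $\lambda(E+\tau G_n)-A$.

## 4. Proof of Theorem 1.2

Let again $t=\tau^2/n$. The matrix $Y=M+\tau G_n$ almost surely has simple eigenvalues $\lambda_i$. Denote by $\dot\lambda_i$ the derivative at $\zeta=0$ of the corresponding eigenvalue $\lambda_i(\zeta)$ of $Y+\zeta\Delta$.

A condition number measures the response to the worst perturbation, chosen after seeing $G_n$. Our $\Delta$ is fixed in advance. We therefore use a directional counterpart of the area argument in [1].

**Lemma 4.1.** *For every Borel function $\phi\ge0$ on $\mathbb C$,*

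$$\mathbb E\sum_i\phi(\lambda_i)|\dot\lambda_i|^2\le\frac{\|\Delta\|^2}{\pi t}\int_{\mathbb C}\phi(z)\,d^2z .$$

*Proof.* For fixed $z$, the mean density of the roots of $\zeta\mapsto\det(Y+\zeta\Delta-z)$ is $1/(4\pi)$ times the Laplacian in $\zeta$ of $U_t(M-z+\zeta\Delta)$. Averaging Proposition 2.2(iii) over small circles bounds this Laplacian by $4\|\Delta\|^2/t$. So the number $m_h(z)$ of roots in $|\zeta|<h$ satisfies $\mathbb E\,m_h(z)\le h^2\|\Delta\|^2/t$.

Apart from finitely many $\zeta$, the eigenvalues $\lambda_i(\zeta)$ are simple and locally holomorphic. The area formula gives

$$\int_{|\zeta|<h}\sum_i\phi(\lambda_i(\zeta))\,|\lambda_i'(\zeta)|^2\,d^2\zeta\le\int_{\mathbb C}\phi(z)\,m_h(z)\,d^2z .$$

Divide by $\pi h^2$, take expectations and let $h\to0$. Fatou's lemma proves the claim for continuous $\phi$. As the claim is an inequality between measures, it extends to Borel $\phi$. ∎

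*Proof of Theorem 1.2.* Put $R_s=R(Y+s\Delta)$ for $0\le s\le1$. Almost surely, $Y+s\Delta$ is invertible with simple spectrum for all but finitely many $s$. Let $v_s$ be the speed at time $s$ of an eigenvalue of least modulus. Away from the exceptional points, $R_s$ is locally a minimum of finitely many smooth functions, and $|dR_s/ds|\le v_s$ almost everywhere. Therefore

$$|R_1-R_0|\le\int_0^1v_s\,ds,\qquad|\log R_1-\log R_0|\le\int_0^1\frac{v_s}{R_s}\,ds .$$

It suffices to bound the expectations of the integrands for fixed $s$.

(i) Let $r_*=r_*(M+s\Delta,\tau)$. For $j\in\mathbb Z$, apply Lemma 4.1 to $M+s\Delta$, with $\phi(z)=|z|^{-2}$ on the annulus $e^jr_*\le|z|<e^{j+1}r_*$ and $\phi=0$ elsewhere. Then $\int\phi=2\pi$. The Cauchy–Schwarz inequality and Theorem 1.1 with $p=1$ give

$$\mathbb E\frac{v_s}{R_s}\le\frac{\sqrt2\,\|\Delta\|}{\sqrt t}\sum_{j\in\mathbb Z}\mathbb P\big(e^jr_*\le R_s<e^{j+1}r_*\big)^{1/2}\le\frac{C\|\Delta\|}{\sqrt t}.$$

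(ii) By Schur's inequality, $R_s\le n^{-1/2}\|Y+s\Delta\|_F\le1+n^{-1/2}\|G_n\|_F$. Since $\mathbb E\|G_n\|_F^4=n^2+1$, we have $\mathbb ER_s^4\le b^4$ with $b=1+2^{1/4}$. Take $\phi(z)=(1+|z|^4/b^4)^{-1}$, for which $\int\phi=\pi^2b^2/2$. Then

$$\mathbb E\,v_s\le\big(\mathbb E\,\phi(R_s)v_s^2\big)^{1/2}\big(1+b^{-4}\mathbb ER_s^4\big)^{1/2}\le\frac{\sqrt\pi\,b\,\|\Delta\|}{\sqrt t}\le\frac{4\sqrt n\,\|\Delta\|}\tau .$$

(iii) The upper bound follows from (ii). For the lower bound we use the interior eigenvalues of a perturbed Jordan block, studied in [2, 4]; the short computation is included.

Let $M$ be the nilpotent upper shift, $\tau=n^{-2}$, and $\Delta=\ell\sqrt t\,e_ne_1^*$ with fixed $\ell\ge0$. For large $n$, both $M$ and $M+\Delta$ are contractions. The matrix $\Pi=M+e_ne_1^*$ is unitary. Hence, on any disc $|z|\le\rho<1$ and with probability tending to one, the eigenvalues of $M+\Delta+\tau G_n$ are the zeros of

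$$t^{-1/2}\Big(1-(1-\ell\sqrt t)\,e_1^*(\Pi+\tau G_n-z)^{-1}e_n\Big).$$

Expand the resolvent to first order in $\tau G_n$, using $(\Pi-z)^{-1}=\sum_{j\ge0}z^j\Pi^{-j-1}$ and $\tau^2/\sqrt t\to0$. The function becomes

$$\ell+\sum_{i,j=0}^{n-1}X_{n-i,\,j+1}\,z^{i+j}+o(1),$$

where the error tends to zero in probability, uniformly on the disc. It therefore converges in law, locally uniformly in $|z|<1$, to

$$\ell+\sum_{k\ge0}\sqrt{k+1}\,\xi_kz^k,$$

with independent standard complex Gaussians $\xi_k$.

Let $\varrho_\ell$ be the least modulus of a zero of this limit, or $1$ if it has none. By Hurwitz's theorem, $\min(R^\Delta,1)\to\varrho_\ell$ in law. Since $R^\Delta\le1+\tau\|G_n\|$, also $\mathbb ER^\Delta\to\mathbb E\varrho_\ell$.

We have $\mathbb E\varrho_0<1$, because for $\ell=0$ there is a zero whenever $\xi_0$ is small enough given the other coefficients. On the other hand, $\varrho_\ell\to1$ almost surely as $\ell\to\infty$. Fix $\ell$ with $\mathbb E\varrho_\ell>\mathbb E\varrho_0$. The left side of (1.1) then has a positive limit, while $\|\Delta\|/\tau=\ell/\sqrt n$. So $\alpha(n)\ge c\sqrt n$ for large $n$. For each of the remaining $n$, the choice $M=0$, $\Delta=I$ with small $\tau$ shows that $\alpha(n)>0$.

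The Jordan block example also proves optimality in (i), since $|\log a-\log a'|\ge|\min(a,1)-\min(a',1)|$. ∎

## 5. Practical consequences and examples

### 5.1. A slope from two samples

Let $0<\tau_1<\tau_2$, and let $G_n^{(1)},G_n^{(2)}$ be complex Ginibre matrices, not necessarily independent. We compare the slope of the ideal plot with the slope measured from one sample at each endpoint and from inexact data:

$$\beta=\frac{\log\mathbb ER(M+\tau_2G_n)-\log\mathbb ER(M+\tau_1G_n)}{\log(\tau_2/\tau_1)},$$

$$\hat\beta=\frac{\log R(M+\Delta+\tau_2G_n^{(2)})-\log R(M+\Delta+\tau_1G_n^{(1)})}{\log(\tau_2/\tau_1)} .$$

**Corollary 5.1.** *If $\tau_1\ge\sqrt n\,\|\Delta\|$, then $\mathbb E|\hat\beta-\beta|\le C/\log(\tau_2/\tau_1)$.*

*Proof.* At each endpoint, Theorem 1.2(i) removes $\Delta$, and Theorem 1.1 replaces $\log R$ by $\log\mathbb ER$. Each step costs an absolute constant in mean. ∎

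### 5.2. A model of index two

Consider the toy model of [3, Subsection 5.1] with identity coupling, that is, $n=2m$ and

$$E=\begin{bmatrix}I_m&0\\0&0\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&-I_m\\I_m&0\end{bmatrix}.$$

For any $A_{11}$ and $h>0$, the normalized shifted Cayley transform is $M=\left[\begin{smallmatrix}0&0\\I_m&0\end{smallmatrix}\right]$. With $\rho=|z|^2$,

$$V_t(M-z)=\max_{u\ge0}\Big\{\frac n2\log\big((u+\rho)^2+u\big)-\frac{nu}{\tau^2}\Big\}.$$

Let $\tau\le1$ and $\rho\le\tau/2$. The maximizer is then positive, and $w=u_0+\rho$ solves $w^2+w-\rho=\tau^2(w+\frac12)$. This equation gives $w\le1$ and $w\asymp\rho+\tau^2$. By the envelope theorem,

$$\frac{d}{d\rho}V_t(M-z)=\frac{nw}{\tau^2(w+1/2)},\qquad\text{so}\qquad V_t(M-z)-V_t(M)\asymp n\Big(\rho+\frac{\rho^2}{\tau^2}\Big).$$

For $n$ above an absolute constant, the level $2$ is reached in this range of $\rho$. For such $n$, Theorem 1.1 gives

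$$\mathbb ER(M+\tau G_n)\asymp\min\big\{n^{-1/4}\tau^{1/2},\ n^{-1/2}\big\},\qquad0<\tau\le1 .$$

Together with Corollary 5.1, this guarantees the slope $1/2$, up to the error stated there, on the window $\sqrt n\,\|\Delta\|\le\tau\le n^{-1/2}$. For $n^{-1/2}\le\tau\le1$ the plot is flat up to a constant factor, although the pencil has index exactly two.

### 5.3. The exponent in Theorem 1.1

For $n=1$ and $M=0$ we have $\mathbb P(R\le\tau/y)\sim y^{-2}$. This excludes $p>2$ for the lower tail.

For the upper tail take

$$M=\begin{bmatrix}0&b^6&0\\0&0&b^6\\1&0&0\end{bmatrix},\qquad\tau=\sqrt3\,b^7,\qquad b\to0 .$$

For fixed $X$, the characteristic polynomial of $M+b^7X$ is

$$z^3+O(b^7)z^2-\big(b^7X_{13}+O(b^{13})\big)z-b^{12}+O(b^{13}).$$

Substituting $z=b^5w$ and dividing by $b^{12}$ gives the limit $-X_{13}w-1$. Hence $R/b^5\to1/|X_{13}|$ almost surely, and Theorem 1.1 forces $r_*\asymp\mathbb ER\asymp b^5$ for small $b$. Since $\mathbb P(1/|X_{13}|\ge y)\sim y^{-2}$, no uniform bound with $p>2$ holds. By Fatou's lemma, $\mathbb ER^2/(\mathbb ER)^2\to\infty$.

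In contrast, (1.4) bounds the variance of $\log R$ by an absolute constant. This suggests combining samples by their geometric mean.

## 6. Conclusions

For complex Ginibre perturbations, one sample determines the expected smallest eigenvalue modulus up to a factor that depends only on the confidence level. Up to such a factor, the plot displays the radius (1.3). This answers (Q1) and (Q2). Concerning (Q3), the logarithmic plot is stable for $\tau\gg\sqrt n\,\|\Delta\|$, and the best constant in (1.1) has order $\sqrt n$.

The absolute constants in Theorem 1.1 have not been optimized. The endpoint $p=2$ in (1.4) remains open, and real or non-Gaussian perturbations are not covered.
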